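# Instance-Optimal Active Learning for Non-Parametric Regression with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner for regression should spend its labels where the noise and the test distribution make them most useful. Goetz, Tewari and Zimmerman found the best allocation among the leaves of a fixed purely random tree, and approximated it in two stages when labels are normal. We replace their benchmark by the strongest one: the minimax risk over all sequential algorithms and all estimators that are told the noise function. We give a two-stage algorithm that matches this risk, up to constant factors in risk and budget, without being told the noise function. The guarantee is non-asymptotic and holds for every test distribution and every Hölder smoothness. The errors need only a finite variance and a bounded density. The noise level may vanish, subject to a regularity condition whose exponent we show to be necessary. Even for Lipschitz functions and a uniform marginal, the improvement over the best-tuned Mondrian oracle, and over every passive design, can be polynomial in the budget.

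## 1 Introduction

This paper concerns pool-based active regression, in which a learner buys $n$ labels from a large unlabelled pool and may let early labels guide later purchases. We ask how small the risk can be for a given test distribution $P$ and noise function $\sigma$, and whether that risk can be reached when $\sigma$ is unknown.

Our starting point is the work of Goetz, Tewari and Zimmerman [11]. Their oracle is optimal among schemes that divide the budget between the leaves of one tree (their Theorem 4.4). Their active algorithm approaches this oracle with high probability under normality (their Theorem 5.4). With Mondrian Trees the oracle attains the Lipschitz rate $n^{-2/(2+d)}$, but so does random sampling. These results leave open how far a different partition, estimator or querying rule could do better.

We answer in two steps. First we define an oracle that chooses the partition together with the allocation, and prove that no sequential algorithm improves on its value by more than constant factors (Theorem 4.3). Then we match this value in two stages without knowing $\sigma$ (Theorem 5.6, the main result). A variant competes with the allocation of [11] on all partitions at once, with no regularity of $\sigma$ (Theorem 5.7). We close with examples of polynomial gains (Proposition 6.1) and with lower bounds explaining our assumptions (Proposition 6.2).

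## 2 Setting and background

Let $P$ be any probability measure on $[0,1]^d$, with support $\mathcal X$. As in [11], $P$ is known and the pool is unlimited. We take the pool to be an infinite iid sequence from $P$ and condition on it. Almost surely, every ball centred in $\mathcal X$ contains infinitely many members. A member at $x$ has label
$$Y=f(x)+\sigma(x)\epsilon,$$
where the errors are iid with mean 0 and variance 1, and $\sigma\ge0$ is bounded and measurable. We write $\mathrm{Risk}(f)=E\int(\hat f-f)^2dP$.

We use the sup norm and closed balls $B(x,r)$. Fix $s,L>0$ and put $h(r)=Lr^s$. Let $\mathcal P$ be the space of polynomials of degree less than $s$, and $D$ its dimension. The Hölder class $\mathcal F$ consists of the $f:\mathbb R^d\to\mathbb R$ such that for every $z$ some $T_z\in\mathcal P$ satisfies
$$|f(x)-T_z(x)|\le h(\|x-z\|)\quad\text{for all }x.$$
For $s=1$ this is the class of $L$-Lipschitz functions.

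Our benchmark is
$$R_n=R_n(P,\sigma)=\inf\ \sup_{f\in\mathcal F}\mathrm{Risk}(f),\qquad \epsilon\sim N(0,1).$$
The infimum runs over all estimators and all randomized sequential rules that **know $\sigma$** and make at most $n$ queries in $\mathcal X$, with repeats allowed. A rule is *passive* if its queries do not depend on labels.

Where stated, we assume that for some $\Gamma\ge1$,
$$\sigma(x)\le\Gamma\big(\sigma(y)+h(\|x-y\|)\big)\qquad\text{for all }x,y\in\mathcal X.\tag{R}$$
This holds if $\sigma$ is bounded away from zero. It also allows zeros. For example, if $s\le1$ and $\sigma\in\mathcal F$, it holds with $\Gamma=1$.

Our tree consists of the dyadic *cubes* $A=2^{-j}(v+[0,1)^d)$ with $j\in\mathbb Z$ and $v\in\mathbb Z^d$. We write $h_A=h(2^{-j})$ and denote the parent of $A$ by $A^+$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $s$ and, where assumed, on $\Gamma$ and the noise constants $M,\kappa$ of Section 5. They never depend on $P$, $n$ or $L$, or otherwise on $\sigma$.

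## 3 Related work on Active Learning

On a fixed partition the oracle of [11] is Neyman allocation, and learning it is a bandit problem with a detailed regret theory [1], [4], [10]. That theory keeps the partition fixed.

In non-parametric regression with constant noise, active learning does not improve the Hölder rate [6]. Spatial inhomogeneity of $f$ can help [6], [5]. For varying noise, Efromovich [9] obtained asymptotically sharp sequential designs over univariate Sobolev classes. More recently, Li and Zhang [13] designed a sampling scheme whose risk bound is governed by the average noise level.

The works closest in spirit to ours optimize the design jointly with a local bandwidth [7], [16]. The exponent $\nu$ in our Corollary 4.4 arises in such calculations. They are asymptotic and concern local polynomial smoothers, and the expansions behind [16] take the design density and variance to be bounded away from zero. DeVore et al. [8] determined the finite-sample dependence of the minimax risk on a constant noise level, under Lebesgue loss. To our knowledge, no earlier algorithm matches the known-$\sigma$ minimax risk uniformly over test distributions, budgets and possibly vanishing noise functions.

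Several of our tools are borrowed. The oracle extends optimal quantization [12], and our construction of a good design adapts the facility location rule of Mettu and Plaxton [14]. The radius $r_\tau$ below is a relative of the spread function of [17]. The lower bound uses Assouad's method with adaptive queries, as in [2]. Our frames are weighted Fekete points, or approximate barycentric spanners [3].

## 4 Oracle label querying algorithm

Throughout this section $\sigma$ is known.

### 4.1 Generic algorithm

A *design* is a finite list of sites $u_i\in\mathcal X$ with integer counts $n_i\ge1$. Its error profile is
$$e(x)=\min_i\Big\{h(\|x-u_i\|)^2+\frac{\sigma^2(u_i)}{n_i}\Big\}.$$

---
**Algorithm 1:** Generic oracle, for $s\le1$

**Input:** A design $(u_i,n_i)$ and the noise function $\sigma$.

Take $n_i$ labels at each $u_i$. At $x$, predict the mean label of a site attaining $e(x)$.

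---

The risk of Algorithm 1 is at most $\int e\,dP$. For $s>1$, Section 5 replaces means by interpolation.

**Definition 4.1.** The oracle value $Q_n$ is the infimum of $\int e\,dP$ over designs with $\sum_i n_i\le n$.

Grouping points by their best site into cells $I_i$ gives the variance term $\sum_iP(I_i)\sigma^2(u_i)/n_i$. Theorem 4.4 of [11] minimizes an expression of this form over the counts. Here the cells and sites are optimized too.

### 4.2 Optimality among all algorithms

The number of labels needed for accuracy $h(r)$ in $B(x,r)$ is measured by
$$\chi(x,r)=1+\frac{\inf_{B(x,r)\cap\mathcal X}\sigma^2}{h(r)^2}.$$
Given a price $\tau>0$ per label, define for $x\in\mathcal X$
$$r_\tau(x)=\inf\{r>0:P(B(x,r))\,h(r)^2\ge\tau\chi(x,r)\},\qquad G(\tau)=\int h(r_\tau)^2\,dP.$$

**Lemma 4.2.** *For every $P$, $\sigma$ and $\tau>0$:*

*(a) some design has at most $CG(\tau)/\tau$ labels and $\int e\,dP\le CG(\tau)$;*

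*(b) $R_n\ge c\,(G(\tau)-Cn\tau)$ for every $n$.*

A suitable price turns these into a lower bound. Condition (R) is not needed.

**Theorem 4.3.** *For every $P$, $\sigma$ and $n\ge1$ we have $R_n\ge c\,Q_{Cn}$, where $c,C$ depend only on $d,s$.*

### 4.3 The uniform marginal and Mondrian Trees

Write $\|\sigma\|_\nu=(\int\sigma^\nu dx)^{1/\nu}$.

**Corollary 4.4.** *Let $P$ be uniform on $[0,1]^d$, let $L=1$, and let $\sigma\le1$ satisfy (R). With $\nu=4s/(4s+d)$,*
$$Q_n\ \lesssim\ n^{-2s/d}+\big(\|\sigma\|_\nu^2/n\big)^{2s/(2s+d)}\ \lesssim\ R_n .$$

Since $\nu<1$, the quantity $\|\sigma\|_\nu$ can be far smaller than $\|\sigma\|_1$. A Mondrian Tree cannot exploit this.

**Proposition 4.5.** *Let $P$ be uniform, $\sigma\le1$ and $f(x)=x_1$. For every lifetime $\lambda$, the oracle of [11, Theorem 4.4] on a Mondrian Tree has risk at least $c\,(\|\sigma\|_1^2/n)^{2/(2+d)}$.*

## 5 Active learning algorithm

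We now drop the knowledge of $\sigma$. Stage 1 takes a few labels near each point of a quantizer of $P$. Stage 2 uses them to choose a resolution and a sample size in each region.

To fit polynomials on an arbitrary support we use frames. Let $\pi_1,\dots,\pi_{D'}$, with $D'\le D$, be a basis of $\mathcal P$ restricted to $\mathcal X$. For a cube $A$ with midpoint $a_A$, put $\omega_A(x)=h_A+h(\|x-a_A\|)$. An *$A$-frame* is a tuple in $\mathcal X^{D'}$ at which
$$|\det(\pi_l(x_i))_{l,i}|\Big/\prod_i\omega_A(x_i)$$
is at least half its maximum. The labels on a frame have a unique interpolant in $\mathcal P$, viewed as a function on $\mathcal X$. For $s\le1$ a frame is a single point.

---
**Algorithm 2:** Active algorithm

**Input:** $P,s,L$, budget $n$, an integer $J\ge1$ and a tolerance $\eta>0$. Put $K=\lfloor n/(4J(D+1))\rfloor$, assumed to be at least 1.

*Stage 1*

1. Choose at most $K$ centres $z_k\in\mathcal X$ minimizing $q=\int\min_kh(\|x-z_k\|)^2dP$. Let $(V_k)$ be their Voronoi partition and $p_k=P(V_k)$. Discard centres with $p_k=0$. Put
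$$\delta_k^2=\eta^2+p_k^{-1}\int_{V_k}h(\|x-z_k\|)^2dP.$$
2. For each $k$ and each $t\le J$, label $D+1$ fresh members $x_i$ with $h(\|x_i-z_k\|)\le\eta$. From their locations choose a Euclidean unit vector $\alpha$ with $\sum_i\alpha_i\pi(x_i)=0$ for all $\pi\in\mathcal P$. Put $U_{k,t}=\sum_i\alpha_iY_i$ and $\hat\sigma_k^2=\eta^2+J^{-1}\sum_tU_{k,t}^2$.

*Stage 2* (only cubes containing a centre are considered)

3. Put $p(A)=\sum_{z_k\in A}p_k$. Let $\hat\sigma_A$ be the smallest $t$ such that the centres in $A$ with $\hat\sigma_k\le t$ have weight at least $p(A)/2$.
4. Put $m_A(\tau)=\min\{p(A)h_A^2,\ \tau\hat\sigma_A^2/h_A^2\}$ and solve
$$\sum_Am_A(\hat\tau)=\frac{n\hat\tau}{2D}.\tag{1}$$
5. Call $A$ *affordable* if $\hat\tau\hat\sigma_A^2/h_A^2\le p(A)h_A^2$. Let $\hat A_k$ be the smallest affordable cube $A\ni z_k$ with $h_A\ge\delta_k$.
6. For each distinct $A$ among the $\hat A_k$, label $n_A=\lceil\hat\sigma_A^2/h_A^2\rceil$ fresh $A$-frames. Let $\hat g_A$ be the average of their interpolants.

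**Output:** $\hat f=\hat g_{\hat A_k}$ on $V_k$.

---

**Proposition 5.1.** *Algorithm 2 is well defined, labels no pool member twice, and always uses at most $n$ labels.*

**Lemma 5.2.** *Assume (R), and let $\hat g$ average the interpolants of $t$ fresh $A$-frames. For $x\in\mathcal X$ and $z,z'\in A\cap\mathcal X$,*
$$E(\hat g(x)-f(x))^2\lesssim\big(h_A^2+h(\|x-z\|)^2\big)\Big(1+\frac{\sigma^2(z')}{t\,h_A^2}\Big).$$

### 5.1 Using estimates of the noise

We treat two families of errors.

- **(N1)** $\epsilon$ has a density bounded by $M$. We take $J=3$.
- **(N2)** $E\epsilon^4\le\kappa$. We take $J=\lceil1536\,\kappa\log n\rceil$.

**Lemma 5.3.** *Assume (R). Then $E\hat\sigma_k^2\lesssim\sigma^2(z_k)+\eta^2$. Under (N1), $E[\sigma^2(z_k)/\hat\sigma_k^2]\lesssim1$. Under (N2), $\hat\sigma_k^2\ge c\,\sigma^2(z_k)$ with probability at least $1-n^{-2}$.*

Under (N1) each estimate uses a fixed number of labels, so it is not consistent. This is enough, because the estimated price obeys a deterministic oracle inequality.

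**Lemma 5.4.** *For any cubes $A_k\ni z_k$, put $H=\sum_kp_kh_{A_k}^2$ and $S=\sum_kp_k\hat\sigma_k/\sqrt{p(A_k)}$. Then $n\hat\tau\lesssim H+S^2/n$.*

### 5.2 Reusing the estimates

The same estimates select the cubes and set their sample sizes. A cube whose noise is underestimated is therefore both favoured and undersampled. We control this through monotonicity: $m_A(\hat\tau)$ increases with each $\hat\sigma_k$, while the undersampling factor $\sigma^2(z_k)/\hat\sigma_k^2$ decreases.

**Lemma 5.5.** *Under (R) and (N1), $\mathrm{Risk}(f)\lesssim q+\eta^2+E[n\hat\tau]$ for all $f\in\mathcal F$. Under (R) and (N2), the same holds with the additional term $n^{-1}\sum_kp_k\sigma^2(z_k)$.*

### 5.3 The regular case

**Theorem 5.6.** *Let $P$ be any probability measure on $[0,1]^d$, let $s,L>0$, and let $\sigma$ satisfy (R). Under (N1) or (N2), Algorithm 2 satisfies*
$$\sup_{f\in\mathcal F}E\int(\hat f-f)^2dP\ \le\ C\,(Q_K+\eta^2).$$
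*Here $K=\lfloor n/(12(D+1))\rfloor$ under (N1), and $K\asymp n/\log n$ under (N2). In particular, under (N1) and for every $n\ge1$, Algorithm 2 with budget $Cn$ satisfies*
$$\sup_{f\in\mathcal F}E\int(\hat f-f)^2dP\ \le\ C\,\big(R_n(P,\sigma)+\eta^2\big).$$

**Remark.** The tolerance $\eta$ can be arbitrarily small at no cost in labels. If $\mathcal X$ has more than $K$ points, then $0<q\le Q_K$, and choosing $\eta^2=q$ removes it from both bounds. The algorithm does not use $\Gamma$ or $M$. Under (N1) and the hypotheses of Corollary 4.4, it attains the rate displayed there, which is therefore the minimax rate.

### 5.4 Arbitrary noise functions

When $s\le1$ and a point can be labelled repeatedly, we obtain a guarantee without (R). Modify Algorithm 2 in three ways.

- After forming the $V_k$, replace each $z_k$ by an independent draw from $P(\cdot\mid V_k)$, and compute $\delta_k$ from it.
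- Take the Stage 1 labels at $z_k$ itself.
- In step 6, draw one centre from $\{z_k\in A:\hat\sigma_k\le\hat\sigma_A\}$ with probability proportional to $p_k$. Let $\hat g_A$ be the mean of $n_A$ new labels there.

**Theorem 5.7.** *Let $s\le1$ and assume (N1). For every $P$ and every bounded measurable $\sigma$, the modified algorithm satisfies*
$$\sup_{f\in\mathcal F}\mathrm{Risk}(f)\lesssim\eta^2+\inf_{\mathcal I}\Big\{\sum_{I\in\mathcal I}P(I)\,h(\operatorname{diam}I)^2+\frac1n\Big(\sum_{I\in\mathcal I}\sqrt{P(I)\sigma_I^2}\Big)^2\Big\}.$$
*The infimum is over all measurable partitions with at most $K=\lfloor n/24\rfloor$ cells, and $\sigma_I^2=E[\sigma^2(X)\mid X\in I]$.*

Since $\sigma_I^2\le\operatorname{Var}(Y\mid X\in I)$, the last term is at most the oracle variance of [11, Theorem 4.4]. The term before it is the usual bound on the bias of the partition.

## 6 Examples and limits

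The first example has a small noisy region at an unknown location.

**Proposition 6.1.** *Let $s=L=1$, let $P$ be uniform, and let $\epsilon$ be normal. For large $n$, put $w=n^{-4/(d(d+2)^2)}$ and $\sigma_u(x)=(w-\|x-u\|)_+$ for $u\in[w,1-w]^d$. The worst-case risks over $\mathcal F$ are as follows.*

| Method | Worst-case risk |
|---|---|
| Algorithm 2 with $\eta^2=q$, for every $u$ | $\lesssim n^{-2/d}$ |
| Oracle of [11] on a Mondrian Tree, for every $u$ and every lifetime | $\gtrsim n^{-2/d+4d/(d+2)^3}$ |
| Any passive design not depending on $u$, with any estimator, for some $u$ | $\gtrsim n^{-2/d+8/(d+2)^3}$ |

Thus the two stages in Theorem 5.6 cannot be reduced to one. The next result shows that the exponent in (R) cannot be lowered, and that the logarithm under (N2) cannot be removed.

**Proposition 6.2.** *Consider any algorithm with budget $n\ge2$ that is not told $\sigma$.*

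*(a) Let $L=1$, $0<\beta<s$ and let $\epsilon$ be normal. The ratio $\sup_f\mathrm{Risk}(f)/Q_1$ is unbounded over pairs $(P,\sigma)$ satisfying $\sigma(x)\le2^\beta(\sigma(y)+\|x-y\|^\beta)$.*

*(b) Let $\epsilon=\pm1$ with equal probability and $N=\lceil4n/\log_2n\rceil$. For some $(P,\sigma)$ satisfying (R) with $\Gamma=1$, we have $\sup_f\mathrm{Risk}(f)/Q_{2N}\ge2\sqrt n/\log_2n$.*

## 7 Conclusion and further directions

Under (R) and (N1), two batches of labels achieve, up to constant factors, what any sequential algorithm could achieve with full knowledge of the noise function. Choosing the resolution from the labels is what allows polynomial gains over allocation on a Mondrian Tree.

Our constants are not sharp and grow exponentially with $d$, so the results do not replace the $1+o(1)$ guarantees available for a fixed partition. The algorithm also takes $s$ and $L$ as inputs. Adapting to them, and treating finite pools, are natural next problems.

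## 8 Appendix

### 8.1 Two testing bounds

Suppose $|f-f'|\ge2\Delta$ on a set $B$. Let $\mathrm{TV}$ be the total variation distance between the laws of an algorithm's transcript under $f$ and $f'$. On $B$ we have $(\hat f-f)^2+(\hat f-f')^2\ge2\Delta^2$. Integrating against the minimum of the two laws gives
$$E_f\int_B(\hat f-f)^2dP+E_{f'}\int_B(\hat f-f')^2dP\ge2\Delta^2P(B)(1-\mathrm{TV}).\tag{2}$$

Now take finitely many disjoint balls $B(x_i,b_i)$ with $x_i\in\mathcal X$, and put $\chi_i=\chi(x_i,b_i)$. Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $B(0,1)$ and equal to 1 on $B(0,2/3)$. For signs $\xi_i$, let
$$f_\xi(x)=a\sum_i\xi_i\,h(b_i)\,\psi((x-x_i)/b_i).$$
Put $\ell=\lceil s\rceil-1$. By scaling, the order-$\ell$ derivatives of each summand are $(s-\ell)$-Hölder with constant $CaL$. At most two summands contribute at any pair of points. Taylor's theorem therefore gives $f_\xi\in\mathcal F$ for a small $a=a(d,s)\le1/2$.

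Let the errors be normal and let $N_i$ count the queries in $B(x_i,b_i)$. Compare $\xi$ with the vector obtained by flipping its $i$th sign. The two label laws agree outside this ball.

- If $\chi_i<2$, coupling the two runs gives $\mathrm{TV}\le\Pr_\xi(N_i\ge1)\le2E_\xi N_i/\chi_i$.
- If $\chi_i\ge2$, then $\sigma^2\ge\chi_ih(b_i)^2/2$ on the ball. The chain rule gives $\mathrm{KL}\le4a^2E_\xi N_i/\chi_i$, and Pinsker's inequality gives $\mathrm{TV}\le(E_\xi N_i/(2\chi_i))^{1/2}$.

In both cases $\mathrm{TV}\le\frac12+2E_\xi N_i/\chi_i$. Let $\bar N_i$ be the average of $E_\xi N_i$ over $\xi$, so that $\sum_i\bar N_i\le n$. Averaging (2) over $\xi$ and summing over $i$ yields
$$\sup_{f\in\mathcal F}\mathrm{Risk}(f)\ge a^2\sum_iP\big(B(x_i,2b_i/3)\big)\,h(b_i)^2\Big(\frac12-\frac{2\bar N_i}{\chi_i}\Big).\tag{3}$$

### 8.2 Proof of Lemma 4.2

Call $(x,b)$ *good* if $P(B(x,b))h(b)^2\ge\tau\chi(x,b)$, and write $r=r_\tau$. All large radii are good, and goodness forces $h(b)^2\ge\tau$. If $(x,b)$ is good, so is $(y,b')$ whenever $b'\ge b+\|x-y\|$. Hence $r$ is finite, bounded away from zero and 1-Lipschitz. Also $(x,2r(x))$ is good and $(x,r(x)/2)$ is not.

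**(a)** Say that $y$ *covers* $x$ if $\|x-y\|<10r(x)$. Repeatedly choose $y_i$ to minimize $r$ over the compact set of uncovered points of $\mathcal X$, and put $r_i=r(y_i)$. For $j<i$ we have $r_j\le r_i$ and $\|y_i-y_j\|\ge10r_i$. So the process terminates, and the balls $B_i=B(y_i,2r_i)$ are disjoint.

We claim that $r\ge0.8r_i$ on $B_i\cap\mathcal X$. A point $x$ violating this has $r(x)<r_i$, so it is covered by some $y_j$ with $j<i$. Then $\|y_i-y_j\|<2r_i+8r_i$, a contradiction.

Choose $u_i\in B_i\cap\mathcal X$ with $\sigma^2(u_i)\le h(2r_i)^2\chi(y_i,2r_i)$, and put $n_i=\lceil\chi(y_i,2r_i)\rceil$. By goodness and the claim,
$$\sum_in_i\le\frac2\tau\sum_iP(B_i)h(2r_i)^2\le\frac{2\,(2.5)^{2s}}{\tau}G(\tau).$$
If $y_i$ is the first point covering $x$, then $r_i\le r(x)$ and $\|x-u_i\|\le12r(x)$. Also $\sigma^2(u_i)/n_i\le h(2r_i)^2$. Thus $e(x)\le(12^{2s}+2^{2s})h(r(x))^2$, and integration proves (a).

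**(b)** Take a maximal disjoint family of balls $B(x_i,r_i/8)$ with $x_i\in\mathcal X$, where now $r_i=r(x_i)$. The family is finite. By maximality, every $x\in\mathcal X$ has an $i$ with
$$\|x-x_i\|\le(r(x)+r_i)/8\le(2r_i+\|x-x_i\|)/8.$$
So the balls $B(x_i,r_i/3)$ cover $\mathcal X$. On the $i$th of them $r\le4r_i/3$, and therefore
$$G(\tau)\le(8/3)^{2s}\sum_iP(B(x_i,r_i/3))\,h(r_i/2)^2.$$

If $B(x_j,r_j/2)$ meets $B(x_i,r_i/2)$, the Lipschitz property gives $r_i/3\le r_j\le3r_i$. Then $B(x_j,r_j/8)$ lies in $B(x_i,3r_i)$ and has radius at least $r_i/24$. By volume there are at most $72^d$ such $j$, including $i$.

Greedy colouring thus splits the balls $B(x_i,r_i/2)$ into $72^d$ families of disjoint balls. One family carries at least a fraction $72^{-d}$ of the last sum. Apply (3) to it with $b_i=r_i/2$. Since $(x_i,b_i)$ is not good, $P(B(x_i,r_i/3))h(b_i)^2\le\tau\chi_i$. Hence $R_n\ge a^2(cG(\tau)-2n\tau)$. ∎

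### 8.3 Proof of Theorem 4.3

Choose a constant $C_0\ge2$ so that $G(\tau)>C_0n\tau$ implies $R_n\ge cn\tau$ in Lemma 4.2(b). For large $\tau$, the radius $b$ with $h(b)^2=2\tau$ is good at every point, so $G(\tau)\le2\tau$.

If $G(\tau)\le C_0n\tau$ for all $\tau\in2^{\mathbb Z}$, then Lemma 4.2(a) with $\tau\to0$ gives $Q_{Cn}=0$, and there is nothing to prove.

Otherwise take the largest $\tau\in2^{\mathbb Z}$ with $G(\tau)>C_0n\tau$. Then $R_n\ge cn\tau$ and $G(2\tau)\le2C_0n\tau$. Lemma 4.2(a) at price $2\tau$ gives $Q_{Cn}\lesssim n\tau$. ∎

### 8.4 Proof of Corollary 4.4

Let $\tau\le1$. The radius $b$ with $b^{2s}=2$ is good everywhere, so $r_\tau\lesssim1$. For radii in this range $P(B(x,r))\asymp r^d$. By (R), $\chi(x,r)\asymp1+\sigma^2(x)/r^{2s}$. With $\gamma=2s/(2s+d)$, it follows that
$$r_\tau(x)^{2s}\asymp\tau^\gamma+(\tau\sigma^2(x))^{\nu/2},\qquad G(\tau)\asymp\tau^\gamma+\tau^{\nu/2}\|\sigma\|_\nu^\nu.$$
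Put
$$\tau_0=\max\big\{n^{-1/(1-\gamma)},\ (\|\sigma\|_\nu^\nu/n)^{1/(1-\nu/2)}\big\}\le1.$$
Then $G(\tau_0)\asymp n\tau_0$, and $n\tau_0$ is comparable to the stated rate.

Lemma 4.2(a) gives $Q_{Cn}\lesssim n\tau_0$. Replacing $n$ by $\lfloor n/C\rfloor$ proves the first inequality for $n\ge C$. For smaller $n$, use $Q_n\le2$.

For $t\le1$ we have $G(t\tau_0)\gtrsim t^\gamma n\tau_0$, because $\nu/2<\gamma$. Since $\gamma<1$, Lemma 4.2(b) at price $t\tau_0$, with $t$ a small constant, proves the second inequality. ∎

### 8.5 Proof of Proposition 4.5

By [15, Proposition 1], the leaf $I(x)$ containing $x$ is distributed as
$$\prod_j\big[(x_j-E_j/\lambda)\vee0,\ (x_j+E_j'/\lambda)\wedge1\big],$$
where the $E_j,E_j'$ are independent standard exponentials. Its expected volume is thus at most $(2/\lambda)^d$, and its first side length $l(x)$ satisfies $E\,l(x)^2\gtrsim\min\{1,\lambda^{-2}\}$.

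The oracle's risk is the sum of a bias term and a variance term. For $f(x)=x_1$ the bias term is $\frac1{12}\int E\,l(x)^2dx$. By [11, Theorem 4.4] and Jensen's inequality, the variance term is
$$\frac1nE\Big(\sum_I\sqrt{P(I)\operatorname{Var}(Y\mid X\in I)}\Big)^2\ge\frac1n\Big(\int\sigma(x)\,E\big[P(I(x))^{-1/2}\big]dx\Big)^2\ge\frac{(\lambda/2)^d\|\sigma\|_1^2}{n}.$$
Minimizing the sum over $\lambda$ gives the claim. ∎

### 8.6 Proof of Proposition 5.1

The vector $\alpha$ exists because $D+1>\dim\mathcal P$. The frames contain a nonempty relatively open subset of $\mathcal X^{D'}$, so the pool supplies arbitrarily many disjoint frames.

Each level has at most $K$ relevant cubes, and $\eta\le\hat\sigma_A\le\max_k\hat\sigma_k$. Therefore
$$\frac1\tau\sum_Am_A(\tau)=\sum_A\min\{p(A)h_A^2/\tau,\ \hat\sigma_A^2/h_A^2\}\tag{4}$$
converges geometrically at both fine and coarse levels. It is continuous and strictly decreasing in $\tau$, with limit $\infty$ at $0$ and limit $0$ at $\infty$. So (1) has a unique positive solution. All sufficiently large cubes containing $z_k$ are affordable, and $\delta_k>0$, so $\hat A_k$ exists.

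By (1), the sum of $\hat\sigma_A^2/h_A^2$ over affordable cubes is at most $n/(2D)$. Stage 2 therefore uses at most $D(n/(2D)+K)\le3n/4$ labels. Stage 1 uses at most $KJ(D+1)\le n/4$. ∎

### 8.7 Proof of Lemma 5.2

Let $\ell_i$ be the Lagrange basis of a frame $(x_i)$, and write $\omega=\omega_A$. Cramer's rule and the definition of a frame give $|\ell_i(x)|\le2\omega(x)/\omega(x_i)$ on $\mathcal X$. Interpolation reproduces $T_{a_A}$ on $\mathcal X$, and $|f-T_{a_A}|\le\omega$. So the bias of one interpolant is at most $(1+2D)\omega(x)$ in absolute value.

By (R), $\sigma(x_i)\lesssim\sigma(z')+\omega(x_i)$. The variance of one interpolant is therefore at most
$$4\omega(x)^2\sum_i\frac{\sigma^2(x_i)}{\omega(x_i)^2}\lesssim\omega(x)^2\Big(1+\frac{\sigma^2(z')}{h_A^2}\Big).$$
Averaging $t$ independent interpolants preserves the bias bound and divides the variance bound by $t$. Finally, $\omega(x)\lesssim h_A+h(\|x-z\|)$. ∎

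### 8.8 Proof of Lemma 5.3

Write $\sigma_k=\sigma(z_k)$ and $U=U_{k,t}$. Since $\alpha$ annihilates $T_{z_k}$, we have $|EU|\le\sqrt{D+1}\,\eta$. By (R), $\operatorname{Var}U\le\Gamma^2(\sigma_k+\eta)^2$. This proves the first claim.

If $\sigma_k\le2\Gamma\eta$, the other claims follow from $\hat\sigma_k\ge\eta$. Otherwise (R) gives $\sigma(x_i)\ge\sigma_k/(2\Gamma)$ at all the points labelled for $z_k$.

*Under (N1).* Some $|\alpha_i|$ is at least $(D+1)^{-1/2}$. Convolution does not increase the supremum of a density, so $U/\sigma_k$ has density at most $M'=2\Gamma M\sqrt{D+1}$. The vector $W=(U_{k,1},U_{k,2},U_{k,3})/\sigma_k$ thus has density at most $M'^3$. Splitting at the Euclidean unit ball gives
$$E[\sigma_k^2/\hat\sigma_k^2]\le3E\|W\|_2^{-2}\le3(1+4\pi M'^3).$$

*Under (N2).* Independence gives $E(U-EU)^4\le3\kappa(\operatorname{Var}U)^2$, and so $EU^4\le24\kappa(EU^2)^2$. Also $EU^2\ge\sigma_k^2/(4\Gamma^2)$. By the Paley–Zygmund inequality, $U^2\ge\sigma_k^2/(8\Gamma^2)$ with probability at least $1/(96\kappa)$. By Chernoff's bound this happens for at least $J/(192\kappa)$ values of $t$, except with probability $e^{-J/(768\kappa)}\le n^{-2}$. ∎

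### 8.9 Proof of Lemma 5.4

The centres in $A$ with $\hat\sigma_k\ge\hat\sigma_A$ have weight at least $p(A)/2$. Hence
$$\sum_Am_A(\tau)\le2\sum_kp_k\sum_{A\ni z_k}\min\Big\{h_A^2,\ \frac{\tau\hat\sigma_k^2}{p(A)h_A^2}\Big\}.$$
Fix $k$. The cubes $A\subset A_k$ contribute at most $Ch_{A_k}^2$ to the inner sum. For the others, $p(A)\ge p(A_k)$. The numbers $h_A^2$ form a geometric sequence, so $\sum_{A\ni z_k}\min\{h_A^2,b^2/h_A^2\}\lesssim b$ for every $b>0$. These cubes therefore contribute at most $C\hat\sigma_k\sqrt{\tau/p(A_k)}$.

By (1), $n\hat\tau\le C(H+\sqrt{\hat\tau}S)$. Now use $C\sqrt{\hat\tau}S\le n\hat\tau/2+C^2S^2/(2n)$. ∎

### 8.10 Proof of Lemma 5.5

Put $\underline\sigma_A=\min_{z_k\in A}\sigma(z_k)$, and let $\mathcal R$ be the risk conditional on Stage 1. Integrate Lemma 5.2 over each $V_k$, with $z=z_k$, and use $\delta_k\le h_{\hat A_k}$. This gives
$$\mathcal R\lesssim\sum_kp_k\Big(h_{\hat A_k}^2+\underline\sigma_{\hat A_k}^2/n_{\hat A_k}\Big).\tag{5}$$

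Let $A_k^0$ be the smallest cube $A\ni z_k$ with $h_A\ge\delta_k$. It does not depend on labels, and $h_{A_k^0}<2^s\delta_k$. If $\hat A_k\ne A_k^0$, the child $A$ of $\hat A_k$ containing $z_k$ is not affordable, so $p(A)h_A^2=m_A(\hat\tau)$. Group such $k$ by this child. For any nonnegative numbers $g_A$ we obtain
$$\sum_kp_kh_{\hat A_k}^2g_{\hat A_k}\le4^s\sum_kp_k\delta_k^2\,g_{A_k^0}+4^s\sum_Am_A(\hat\tau)\,g_{A^+}.\tag{6}$$
Note that $\sum_kp_k\delta_k^2=q+\eta^2$.

*Under (N1).* Define
$$\rho_A=\sum_{z_k\in A}\frac{p_k}{p(A)}\,\frac{\sigma^2(z_k)}{\hat\sigma_k^2}.$$
Keeping only the centres with $\hat\sigma_k\le\hat\sigma_A$ shows that $\underline\sigma_A^2/\hat\sigma_A^2\le2\rho_A$. So (5) gives
$$\mathcal R\lesssim\sum_kp_kh_{\hat A_k}^2(1+\rho_{\hat A_k}).\tag{7}$$
By Lemma 5.3, $E\rho_A\lesssim1$ for each fixed $A$.

Every $\hat\sigma_A$ is nondecreasing in each $\hat\sigma_k$. By (4) so is $\hat\tau$, and hence so is $m_A(\hat\tau)$. The $\hat\sigma_k$ are independent. Condition on all of them but one, and apply Chebyshev's association inequality: a nondecreasing and a nonincreasing function of one random variable have nonpositive covariance. Both functions here are bounded, and we get
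$$E\Big[m_A(\hat\tau)\frac{\sigma^2(z_k)}{\hat\sigma_k^2}\Big]\le E[m_A(\hat\tau)]\;E\Big[\frac{\sigma^2(z_k)}{\hat\sigma_k^2}\Big]\lesssim E[m_A(\hat\tau)].$$
Averaging over the centres in $A^+$ gives $E[m_A(\hat\tau)\rho_{A^+}]\lesssim E[m_A(\hat\tau)]$. Take expectations in (6) with $g_A=1+\rho_A$. Then (7) and (1) give the claim.

*Under (N2).* With probability at least $1-1/n$, we have $\hat\sigma_k^2\ge c\sigma^2(z_k)$ for all $k$. On this event $\underline\sigma_A^2/n_A\lesssim h_A^2$ for every selected $A$. Off the event, bound $\underline\sigma_{\hat A_k}^2/n_{\hat A_k}$ by $\sigma^2(z_k)$. Now apply (5), (6) with $g_A=1$, and (1). ∎

### 8.11 Proof of Theorem 5.6

Fix a design $(u_i,n_i)$ with $\sum_in_i\le K$ and profile $e$. It has at most $K$ sites, so $q\le\int e\,dP$. We apply Lemma 5.4 with $A_k$ the smallest cube containing $z_k$ such that $h_{A_k}^2\ge e(z_k)+\eta^2$. These cubes do not depend on labels. Since $e(z_k)\lesssim e(x)+h(\|x-z_k\|)^2$, integration over each $V_k$ gives
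$$H\lesssim\int e\,dP+\eta^2.\tag{8}$$

Let site $i(k)$ attain $e(z_k)$. Then $\|z_k-u_{i(k)}\|$ is at most the side length of $A_k$, and $\sigma^2(u_{i(k)})\le n_{i(k)}h_{A_k}^2$. By (R) and Lemma 5.3,
$$\sigma^2(z_k)+E\hat\sigma_k^2\lesssim\sigma^2(u_{i(k)})+h_{A_k}^2.\tag{9}$$
Let $\mathcal A_i=\{A_k:i(k)=i\}$. The Cauchy–Schwarz inequality gives
$$ES^2\le H\sum_k\frac{p_k}{p(A_k)}\frac{E\hat\sigma_k^2}{h_{A_k}^2}\lesssim H\Big(K+\sum_i\sum_{A\in\mathcal A_i}\frac{\sigma^2(u_i)}{h_A^2}\Big).$$
The second step uses that the weights $p_k/p(A)$ within any one cube sum to at most 1.

Each cube in $\mathcal A_i$ lies within one side length of $u_i$, so there are at most $3^d$ of them per level. Each term of the inner sum is at most $n_i$, and the terms decrease geometrically as the cubes grow. The inner sum is thus at most $Cn_i$. Hence $ES^2\lesssim HK$, and Lemma 5.4 gives $E[n\hat\tau]\lesssim H$.

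By (9) we also have $\sum_kp_k\sigma^2(z_k)\lesssim KH$, so the extra term under (N2) is at most $CH$. Lemma 5.5 and (8) now give $\mathrm{Risk}(f)\lesssim\int e\,dP+\eta^2$. Taking the infimum over designs proves the first bound.

For the second, choose the multiple of $n$ in the budget so large that $K$ exceeds the index $Cn$ in Theorem 4.3. Then $Q_K\lesssim R_n$. ∎

### 8.12 Proof of Theorem 5.7

Condition on the new centres, and put $q'=\sum_k\int_{V_k}h(\|x-z_k\|)^2dP$. The Stage 1 labels have noise level exactly $\sigma(z_k)$, so the proof of Lemma 5.3 no longer needs (R).

Suppose step 6 draws the centre $z_l$ for $A=\hat A_k$. The conditional mean squared error at $x\in V_k$ is at most
$$h(\|x-z_l\|)^2+\frac{\sigma^2(z_l)}{n_A}\lesssim h(\|x-z_k\|)^2+h_A^2+h_A^2\frac{\sigma^2(z_l)}{\hat\sigma_l^2}.$$
The average of the last ratio over the draw is at most $2\rho_A$. So (7) holds, and the rest of Section 8.10 applies unchanged with $q'$ in place of $q$. The triangle inequality through the old centres gives $Eq'\le4q$. Thus
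$$\mathrm{Risk}(f)\lesssim q+\eta^2+E[n\hat\tau].$$

Fix $\mathcal I$ and put $b^2=\sum_IP(I)h(\operatorname{diam}I)^2$. Placing one centre in each cell of positive mass shows that $q\le b^2$. For $z_k\in I$, let $A_k$ be the smallest cube containing $z_k$ with $h_{A_k}\ge h(\operatorname{diam}I)+\eta$. The random centres satisfy $E\sum_kp_kg(z_k)=\int g\,dP$ for every measurable $g\ge0$. Hence $EH\lesssim b^2+\eta^2$.

Let $S_I$ be the part of $S$ coming from centres in $I$. These centres use at most $2^d$ distinct cubes, so the Cauchy–Schwarz inequality gives $S_I^2\le2^d\sum_{z_k\in I}p_k\hat\sigma_k^2$. Therefore $ES_I^2\lesssim P(I)(\sigma_I^2+\eta^2)$. By Minkowski's inequality,
$$ES^2\lesssim\Big(\sum_I\sqrt{P(I)\sigma_I^2}\Big)^2+K\eta^2.$$
Lemma 5.4 completes the proof. ∎

### 8.13 Proof of Proposition 6.1

Each $\sigma_u$ is 1-Lipschitz, so (R) holds with $\Gamma=1$. Scaling gives $\|\sigma_u\|_t\asymp w^{1+d/t}$ for $t\in\{\nu,1\}$. Our choice of $w$ makes
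$$w^{d+2}n^{-2/(d+2)}=n^{-2/d}.$$
With $\nu=4/(4+d)$, the left side is comparable to $(\|\sigma_u\|_\nu^2/n)^{2/(d+2)}$. The first row follows from Theorem 5.6 and Corollary 4.4.

Proposition 4.5 gives a lower bound of order
$$w^{4(d+1)/(d+2)}n^{-2/(d+2)}=n^{-2/d}w^{-d^2/(d+2)},$$
which is the second row.

For the third row, there are at least $cw^{-d}$ values of $u$ with disjoint balls $B(u,w/2)$. A passive design therefore places at most $Cnw^d$ queries, in expectation, in one of these balls, whatever the labels. On that ball $\sigma_u\ge w/2$.

Put $b=(\theta w^2/n)^{1/(d+2)}$ for a small constant $\theta$. Since $nw^d\ge1$, we can pack at least $c(w/b)^d$ disjoint balls of radius $b$ into $B(u,w/2)$. Each has $\chi_i\ge w^2/(4b^2)$, so
$$\sum_i\bar N_i/\chi_i\le Cnw^{d-2}b^2=C\theta(w/b)^d.$$
For small $\theta$, (3) gives a risk of order at least $w^db^2\asymp n^{-2/d}w^{-2d/(d+2)}$, as claimed. ∎

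### 8.14 Proof of Proposition 6.2

**(a)** Let $P$ be uniform on $[0,\delta]^d$, and define $r$ by $(2r/\delta)^d=1/(8n)$. For $u\in[0,\delta]^d$, put $\sigma_u(x)=\min\{\|x-u\|,r\}^\beta$. This satisfies the stated condition. The design with the single site $u$ shows that $Q_1\le\delta^{2s}$.

Let $v=r^\beta$ and consider the constant functions $f_\pm=\pm v/(4\sqrt n)$. Under the constant noise level $v$, their transcripts have $\mathrm{KL}\le1/8$, and so $\mathrm{TV}\le1/4$.

For an independent uniform $u$, each of these two runs queries $B(u,r)$ with probability at most $1/8$. Fix a $u$ for which the two probabilities sum to at most $1/4$. Runs under $\sigma_u$ and under $v$ can be coupled to agree until $B(u,r)$ is queried. Hence $\mathrm{TV}\le1/2$ under $\sigma_u$.

By (2), the worst-case risk is at least $r^{2\beta}/(32n)$. Its ratio to $\delta^{2s}$ diverges as $\delta\to0$.

**(b)** Let $P$ be uniform on $N$ distinct points $x_j$, and put $\sigma_j=v\mathbf 1_{\{x_j\}}$. For small $v>0$, (R) holds with $\Gamma=1$. The bumps of Section 8.1 then give $f_\pm\in\mathcal F$ equal to $\pm\sigma_j$ on $\mathcal X$. Taking $N$ labels at $x_j$ and one at each other point shows that $Q_{2N}\le v^2/N^2$.

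Run the algorithm on labels that are all zero. For some $j$, it queries $x_j$ at most $2n/N$ times with probability at least $1/2$, by averaging and Markov's inequality. Under $(f_\pm,\sigma_j)$, each label at $x_j$ is zero with probability $1/2$, and all other labels are zero. The two transcript laws therefore satisfy $1-\mathrm{TV}\ge\frac12\,4^{-n/N}$.

By (2), the worst-case risk is at least $\frac{v^2}{2N}4^{-n/N}$. Its ratio to $Q_{2N}$ is at least $\frac N2\,4^{-n/N}\ge2\sqrt n/\log_2n$. ∎
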